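# Towards a Simple Theory of Function Learning on t-Manifolds via Bisection

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Qiu, Huang, Jin, Zhou and Zhao showed that tensor neural networks learn $C^\beta$ functions on a $p$-dimensional t-manifold in $\mathbb K_c^d$ at the rate $n^{-2\beta/(p_{\rm eff}+2\beta)}$, up to logarithms, with $p_{\rm eff}=O(p\log(cd))$. Proofs of such rates normally build networks for approximate multiplication, propagate their errors, and treat the boundaries between local pieces separately. We give a short proof that has none of these steps. The network looks up a Taylor polynomial and evaluates it by repeatedly bisecting a cube. Both tasks use a single operation, an affine update conditioned on a linear inequality. The argument gives $p_{\rm eff}=p$, holds for every sampling distribution, and has a constant polynomial in $c$ and $d$. It invokes no approximation theorem, capacity bound or oracle inequality for neural networks.

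## 1 Introduction

The t-product treats each tube of a tensor as one scalar, with multiplication carried out frequency by frequency. Wang et al. [1] developed a differential geometry over these scalars and asked whether it supports learning smooth functions from high-dimensional tensor data. Their answer is Theorem 3 of [1], a risk bound for least squares over tensor neural networks (TNNs). We take it as the main theorem of that paper.

The difficulty of this theorem is already present for one frequency, where it concerns ordinary ReLU networks on a manifold. Several proofs are known in that case [2–7]. They approximate the target by local Taylor polynomials, and then approximate those polynomials using networks for squares, products and monomials [8, 9]. Each of these networks has an error that must be carried through the next one. The boundaries between the pieces require cutoffs, shifted grids, medians or an exceptional region. This suggests two questions.

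- **Q1**: *Can a network use a Taylor polynomial without multiplying?*
- **Q2**: *Can the full risk bound be proved without any estimate near the boundaries?*

We answer both affirmatively.

- **Bisection.** Restricting a polynomial to one half of a cube is a linear operation on its coefficients. If we repeatedly keep the half containing the input, the constant coefficient becomes the exact value of the polynomial at a nearby point (Section 2.3). This answers **Q1**.
- **Learning theory.** At each fixed input, two ReLUs perform a conditional update exactly once their weights are large enough. Bounded convergence then transfers the error bound to TNNs, and a counting argument finishes the proof (Section 3). This answers **Q2**.

Section 4 compares the argument with earlier ones. Appendix A credits the ideas it uses, and Appendix B contains the complete proof.

## 2 Networks over the t-Product Algebra

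### 2.1 Preliminaries on t-Scalars and TNNs

**t-scalars.** Fix an orthogonal matrix $M\in\mathbb R^{c\times c}$. The ring $\mathbb K_c$ is $\mathbb R^c$ with the product $a*b=M^{-1}(Ma\odot Mb)$. For $x\in\mathbb K_c^d$, write $x^{(k)}=[Mx]_k\in\mathbb R^d$ for its $k$-th frequency. The Euclidean norm $|\cdot|$ is unchanged by $M$, and $B(z,s)$ denotes an open ball.

**TNNs.** Let $\rho(t)=\max(t,0)$, applied entrywise. A TNN of depth $L$ is a map
$$z_0=x,\qquad z_l=\hat\sigma(W_l*z_{l-1}+b_l)\quad(1\le l<L),\qquad f(x)=W_L*z_{L-1}+b_L\in\mathbb K_c,$$
where $W_l$ and $b_l$ are matrices and vectors over $\mathbb K_c$. The activation $\hat\sigma(a)=M^{-1}\rho(Ma)$ is that of Malik et al. [10], whose design [1] follows. In the transform domain, a TNN consists of $c$ ordinary ReLU networks with the same widths and independent parameters. The $k$-th one maps $x^{(k)}$ to $f(x)^{(k)}$.

### 2.2 Smooth t-Manifolds and Their Charts

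In [1], charts and smooth functions act on each frequency separately. A compact $C^\beta$ t-manifold $\mathcal M\subset\mathbb K_c^d$ of dimension $p$, with integers $p,\beta\ge1$, therefore has slices
$$\mathcal M_k=\{x^{(k)}:x\in\mathcal M\}.$$
These are compact embedded $p$-dimensional $C^\beta$ submanifolds of $\mathbb R^d$ without boundary. The *spectral volume* is the sum of their volumes, and the *spectral reach* is the least of their reaches.

Smoothness is measured in a fixed atlas, which enters our bounds through one number.

**Definition 1 (Atlas Constant).** Fix $\Lambda\ge1$ with the following property. For every $k$ and $z\in\mathcal M_k$, there are a chart $(U,\varphi)$ with $U\supset\mathcal M_k\cap B(z,1/\Lambda)$ and a $C^\beta$ map $\Phi:B(z,1/\Lambda)\to\varphi(U)$. The map $\Phi$ agrees with $\varphi$ on $\mathcal M_k\cap B(z,1/\Lambda)$, and its partial derivatives of orders $1,\dots,\beta$ are bounded by $\Lambda$.

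Such a $\Lambda$ always exists. A chart of an embedded submanifold extends to a small ambient ball around each point of its domain. Shrink these balls so that the extensions map into $\varphi(U)$ and have bounded derivatives, then take a finite subcover and a Lebesgue number.

### 2.3 Switching and Bisection

**Definition 2 (Stage).** A *stage with $J$ switches* is a map $\mathbb R^q\to\mathbb R^q$ of the form
$$z\longmapsto\sum_{i=1}^J\mathbf 1\{\ell_i(z)\ge0\}\,A_i(z),$$
where $\ell_i:\mathbb R^q\to\mathbb R$ and $A_i:\mathbb R^q\to\mathbb R^q$ are affine.

Taking $\ell_i=0$ gives an unconditional term. The rule "apply $A$ if $\ell\ge0$, and $A'$ otherwise" equals $A'+\mathbf 1\{\ell\ge0\}(A-A')$, so it is a stage with two switches.

The construction rests on two identities. The first connects stages to ReLUs. For any fixed $t,v\in\mathbb R$,
$$\mathbf 1\{t\ge0\}\,v=\rho(\lambda^2t+\lambda+v)-\rho(\lambda^2t+\lambda)\qquad\text{for all large }\lambda. \tag{1}$$
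Indeed, both arguments are eventually positive if $t\ge0$, and eventually negative if $t<0$.

The second connects stages to polynomials. If $\omega$ is the affine map of $[0,1)^d$ onto one of its halves, then
$$P(u)=(P\circ\omega)(\omega^{-1}u). \tag{2}$$
Although $P(u)$ is a nonlinear function of the pair $(u,P)$, the update $(u,P)\mapsto(\omega^{-1}u,\,P\circ\omega)$ is affine. Choosing the half that contains $u$ takes one linear test.

## 3 Learning Theory on t-Manifolds

We observe $y_i=f_0(x_i)+\epsilon_i$ for $i=1,\dots,n$. The $x_i\sim\nu$ and $\epsilon_i\sim\mathcal N(0,\sigma^2I_c)$ are all independent. The empirical risk is $R_n(f)=\frac1n\sum_i|y_i-f(x_i)|^2$.

**Assumption 1 (Setting of [1]).**

- (A1) *Geometry.* The distribution $\nu$ is supported on a compact $p$-dimensional $C^\beta$ t-manifold $\mathcal M$ with spectral reach at least $\tau$ and spectral volume at most $V$.
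- (A2) *Target.* We have $f_0(x)^{(k)}=f_k(x^{(k)})$. In every chart $\varphi$, the function $f_k\circ\varphi^{-1}$ is $C^\beta$, with partial derivatives of orders $0,\dots,\beta$ bounded by $B_0$.
- (A3) *Model.* The class $\mathcal F_n$ consists of all TNNs with prescribed layer widths whose output norm is at most $\mathcal B=\sqrt c\,B_0$ on a fixed input domain $\mathcal X\supset\mathcal M$. Its total number of real parameters is $\mathcal S$.

**Remark 1.** We drop the absolute continuity of $\nu$ assumed in [1]. Three conventions also need comment.

1. The layer equation displayed in [1] omits biases and activates the last layer. Biases and an affine last layer are necessary for the theorem. Without them the networks are positively homogeneous and take values in a proper cone, so even constant targets cannot in general be learned.
2. The activation is printed in [1] as $M\rho(a)$, which differs from the formula in [10]. Appendix C covers that version too.
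3. The bound $B_0$ has meaning only relative to the atlas, since dilating the charts shrinks all derivatives of positive order. The constant $\Lambda$ records this unavoidable dependence. For the usual tangent-plane charts one can take $\Lambda=\max(1,8/\tau)$ (Appendix B.1), so no extra parameter appears.

**Theorem 1 (TNN Regression on t-Manifolds).** *Under Assumption 1, for every $n\ge2$ there are layer widths, depending only on $(n,p,\beta,d,V,\tau,\Lambda)$, with the following property. Every estimator $\hat f_n\in\mathcal F_n$ with $R_n(\hat f_n)\le\inf_{\mathcal F_n}R_n+1/n$, and in particular every empirical risk minimizer, satisfies*
$$\mathbb E\|\hat f_n-f_0\|_{L^2(\nu)}^2\le C\left(\frac{\log^2n}{n}\right)^{\frac{2\beta}{p+2\beta}}.$$
*The constant $C$ depends only on $(p,\beta,B_0,V,\tau,\Lambda,\sigma,c,d)$. With the other parameters fixed, it grows at most polynomially in $c$ and $d$.*

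The constant in [1, Theorem 3] may depend on $\log n$. Theorem 1 therefore gives that result for every $p_{\rm eff}\ge p$, including $p_{\rm eff}$ of order $p\log(cd)$. For $p_{\rm eff}>p$, the constant can be taken independent of $n$. All weights are trained, with no constraint on their size or sparsity.

## 4 What the Simplification Removes

Table 1 lists the network constructions in the closest proofs.

*Table 1: Ingredients used in addition to Taylor's theorem.*

| Proof | Evaluating polynomials | Selecting and joining pieces |
|---|---|---|
| Chen et al. [2], Schmidt-Hieber [3] | Approximate products | Chart networks and partitions of unity |
| Nakada and Imaizumi [4] | Approximate products | Trapezoidal cutoffs, separated families of cubes, a maximum network |
| Kohler et al. [5] | Approximate products | Two nested grids, spline weights, $2^d$ shifted partitions |
| Jiao et al. [6] | Approximate products | Dimension reduction, step and coefficient networks, an exceptional region |
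| Nagler and Langer [7] | Approximate products | Memorization by digit extraction, median smoothing |
| This paper | Identity (2) | Identity (1) and a telescoping sum |

Our network has two sources of error: the Taylor remainder and one rounding of the input. No error passes from layer to layer, and no intermediate value needs a bound. Cell boundaries need no treatment because (1) holds at every point, including $t=0$.

Some machinery in the earlier proofs serves further goals, such as uniform approximation or bounded weights, which the theorem of [1] does not require. Even without those goals, they need approximate multiplication and its error analysis when $\beta>1$. Bisection removes that step, using the same operation that selects the cube.

## 5 Concluding Remarks

The function learning theorem of [1] follows from Taylor's theorem, two elementary identities and a union bound. The outside results used are a classical volume bound for manifolds of positive reach and Warren's bound on sign patterns of polynomials.

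**Limitations and future work.**

- **Scope.** We do not treat the testing and fitting theorems of [1], which are separate results.
- **Weights.** The limit in (1) gives no bound on the weights and yields approximation in $L^2(\nu)$ rather than uniformly.
- **Logarithms.** Longer arguments give a smaller logarithmic factor for ordinary networks [7], and remove it on the cube [11]. We do not know whether bisection can do the same.

## A Related Work

**Regression on manifolds.** Using only the ambient cubes that meet the support follows [4, 5]. Encoding a cube by one number and retrieving its Taylor coefficients follows [7, 9]. Nagler [11] gives simplified proofs of the standard components, and retains monomial networks and median smoothing. The exponent $p\log(cd)$ in [1] parallels that of [6]. Our account of [1] relies on its main text; we have not examined its supplementary proofs.

**Subdivision in networks.** Evaluating polynomials by subdivision is classical in geometric design [12]. The closest network construction is that of Daubechies et al. [13], extended in [14], where binary digits of the input select the matrices that generate a refinable function. We apply this mechanism to a polynomial retrieved from a table. Related devices include binary arithmetic with step units [15], re-expansion of Taylor coefficients [16], and folding recursions for monomials [17]. Imitating a threshold by two ReLUs is standard [18], and pointwise limits of networks with regularized thresholds are studied in [19].

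**Statistical tools.** Lemma 4 is the layerwise count of [20], and Lemma 5 is an offset symmetrization in the style of [21]. The random grid shift in Lemma 1 is folklore. These are proved below for completeness. Our contribution is the combination of (1) and (2) that replaces the usual approximation theory.

## B Proof of Theorem 1

### B.1 Two Classical Facts

Let $v_p$ be the volume of the unit ball in $\mathbb R^p$.

**Fact 1 (Volume; cf. [22, Lemma 5.3]).** *Let $z\in\mathcal M_k$ and $0<s\le\tau$. The orthogonal projection of $\mathcal M_k\cap B(z,s)$ to the tangent plane at $z$ contains the open disc of radius $s/2$ about $z$. Hence $\mathcal M_k\cap B(z,s)$ has volume at least $v_p(s/2)^p$.*

Here is a justification that includes $\beta=1$. Put $z=0$ and call the projection $\Pi$. Federer's inequality $|x-\Pi x|\le|x|^2/(2\tau)$ for $x\in\mathcal M_k$ [23, Theorem 4.18] gives $|\Pi x|\ge|x|/2$ when $|x|\le s$. So the restriction of $\Pi$ to $\mathcal M_k\cap B(0,s)$ is proper over the disc, and $0$ is a regular value with one preimage. Its degree modulo 2 is therefore one, and it covers the disc.

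In particular, suppose the charts are the tangent projections of the sets $\mathcal M_k\cap B(z,\tau/4)$. Then Definition 1 holds with $\Phi=\Pi$ and $\Lambda=\max(1,8/\tau)$.

**Fact 2 (Sign Patterns; [24], [25, Corollary 2.1]).** *If $m\ge S$ and $L\ge1$, then $m$ real polynomials of degree at most $L$ in $S$ variables realize at most $(8eLm/S)^S$ sign vectors in $\{-1,0,1\}^m$.*

### B.2 Approximation

Put $h_0=\min\{\tau,1/(\Lambda d)\}\le1$. For $0<h<h_0$, set
$$K=\left\lceil\frac{8V}{v_p}\Big(\frac{4d}{h}\Big)^p\right\rceil,\qquad J=dK+1,\qquad r=\lceil\beta\log_2(1/h)\rceil,\qquad q=d+\binom{d+\beta-1}{d}.$$
A vector in $\mathbb R^q$ can store a point of $\mathbb R^d$ together with a polynomial of degree less than $\beta$ in $d$ variables. Shorter vectors are padded with zeros.

**Lemma 1 (Local Polynomials).** *Each $\mathcal M_k$ is covered by at most $K$ cubes $Q_i=a_i+[0,h)^d$ of a common grid. There are polynomials $T_i$ of degree less than $\beta$ such that*
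$$|f_k(x)-T_i(x')|\le C_1\big(\|x-x'\|_1+(dh)^\beta\big)\qquad(x\in\mathcal M_k\cap Q_i,\ x'\in Q_i),$$
*where $C_1$ depends only on $(p,\beta,B_0,\Lambda)$.*

*Proof.* Take a maximal $h/d$-separated subset of $\mathcal M_k$. The balls of radius $h/(2d)$ about its points are disjoint, so by Fact 1 it has at most $V(4d/h)^p/v_p$ points. The balls of radius $h/d$ cover $\mathcal M_k$. Under a uniformly random shift of the grid, each of them meets on average at most $(1+2/d)^d<8$ cubes. For some shift, therefore, at most $K$ cubes meet $\mathcal M_k$.

For each such cube choose $z\in Q_i\cap\mathcal M_k$. Then $Q_i\subset B(z,1/\Lambda)$. With $\varphi,\Phi$ from Definition 1, the function $F=(f_k\circ\varphi^{-1})\circ\Phi$ extends $f_k$ to this ball. By the chain rule, its partial derivatives of orders $1,\dots,\beta$ are bounded by some $C_1(p,\beta,B_0,\Lambda)$. Let $T_i$ be its Taylor polynomial of degree $\beta-1$ at $z$. Then $|F(x)-F(x')|\le C_1\|x-x'\|_1$ and $|F(x')-T_i(x')|\le C_1(dh)^\beta$. ∎

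**Lemma 2 (Lookup and Bisection).** *There is a composition of two stages with $J$ switches, followed by $dr$ stages with two switches, with the following property. At every $x\in Q_i$, a fixed coordinate of its output equals $T_i(x')$, for some $x'\in Q_i$ with $\|x-x'\|_\infty\le2^{-r}h$.*

*Proof.* **Address.** List the half-spaces $\{x:x_j\ge a_{ij}\}$ as $H_1,H_2,\dots$. There are at most $dK$ of them. The first stage is
$$x\longmapsto(x,s),\qquad s=\sum_m2^m\,\mathbf 1\{x\in H_m\}.$$
On $Q_i$ the number $s$ has a constant value $s_i$. Any two of the cubes are separated by some $H_m$, so the $s_i$ are distinct. Relabel the cubes so that $s_1<s_2<\cdots$.

**Lookup.** Put $P_i(u)=T_i(a_i+hu)$. Define the affine maps $D_i(x)=((x-a_i)/h,\,P_i)$ and $D_0=0$. The second stage is
$$(x,s)\longmapsto\sum_i\mathbf 1\{s\ge s_i\}\,\big(D_i(x)-D_{i-1}(x)\big).$$
For $x\in Q_i$, the sum telescopes to $(u_0,P_i)$, where $u_0=(x-a_i)/h\in[0,1)^d$.

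**Bisection.** For $b\in\{0,1\}$, let $\omega_{j,b}$ replace the coordinate $u_j$ by $(u_j+b)/2$. For each $j=1,\dots,d$, apply the following two-switch stage $r$ times:
$$(u,P)\longmapsto\big(\omega_{j,b}^{-1}u,\ P\circ\omega_{j,b}\big),\qquad b=\mathbf 1\{u_j\ge1/2\}.$$
The point $u$ stays in $[0,1)^d$. The final state is $(\Omega^{-1}u_0,\,P_i\circ\Omega)$, where $\Omega$ is the composition of the chosen maps. Thus $\Omega([0,1)^d)$ is a subcube of side $2^{-r}$ containing $u_0$. The constant coefficient of $P_i\circ\Omega$ is $P_i(\Omega(0))=T_i(x')$, with $x'=a_i+h\,\Omega(0)$. ∎

**Lemma 3 (Approximation by TNNs).** *If the hidden layers in (A3) have widths*
$$2qJ,\ 2q,\ 2qJ,\ 2q,\ \underbrace{4q,\ 2q,\ \dots,\ 4q,\ 2q}_{dr\text{ pairs}},\ 2, \tag{3}$$
*then $\inf_{f\in\mathcal F_n}\|f-f_0\|^2_{L^2(\nu)}\le4c\,C_1^2(dh)^{2\beta}$.*

*Proof.* Fix $k$. Let $g_k$ be the output of Lemma 2, clipped to $[-B_0,B_0]$. Clipping does not increase the distance to $f_k$. Since $2^{-r}\le h^\beta$, Lemma 1 gives
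$$|g_k-f_k|\le2C_1(dh)^\beta\quad\text{on }\mathcal M_k.$$

In each coordinate of each switch, substitute the right side of (1). A stage with $J'$ switches becomes a linear function of $2qJ'$ ReLUs. Store its output $z$ as $(\rho(z),\rho(-z))$ in a layer of width $2q$. Perform the clipping by $\rho(v+B_0)-\rho(v-B_0)-B_0$. This gives an ordinary network $g_{k,\lambda}$ with widths (3), bounded everywhere by $B_0$.

At a fixed input $x$, the exact computation involves only finitely many pairs $(t,v)$. Once $\lambda$ is large enough for (1) to hold at all of them, induction over the stages gives $g_{k,\lambda}(x)=g_k(x)$.

The TNN with frequencies $g_{1,\lambda},\dots,g_{c,\lambda}$ belongs to $\mathcal F_n$. Let $\lambda\to\infty$ and apply bounded convergence. ∎

### B.3 Estimation

**Lemma 4 (Counting).** *Given $2n$ points of $\mathcal M$, there are at most $N=(48eLn^2)^{\mathcal SL}$ members of $\mathcal F_n$ such that every $f\in\mathcal F_n$ is within $\delta=\sqrt c\,\mathcal B/n$ of one of them at all these points.*

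*Proof.* Work in the transform domain. At each of the $2n$ points, record the sign of the input to every ReLU. In the last layer, record the signs of $f(x)^{(k)}-j\mathcal B/n$ for all $k$ and all integers $|j|\le n$. Each layer contributes at most $6n^2\mathcal S$ signs.

Once the signs in the earlier layers are fixed, the quantities tested in the next layer are fixed polynomials of degree at most $L$ in the $\mathcal S$ parameters. By Fact 2 with $m=6n^2\mathcal S$, they have at most $(48eLn^2)^{\mathcal S}$ sign vectors. Hence there are at most $N$ complete records.

Choose one member of $\mathcal F_n$ for each record that occurs in $\mathcal F_n$. Two members with the same record differ by at most $\mathcal B/n$ in each frequency at each point. ∎

**Lemma 5 (Least Squares).** *With $N$ and $\delta$ as above, the estimator in Theorem 1 satisfies*
$$\mathbb E\|\hat f_n-f_0\|_{L^2(\nu)}^2\le2\inf_{f\in\mathcal F_n}\|f-f_0\|_{L^2(\nu)}^2+\frac{2+16(\sigma^2+\mathcal B^2)\log N}{n}+(12\mathcal B+4\sigma\sqrt c)\,\delta.$$

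*Proof.* Write $g=f-f_0$ and $\hat g=\hat f_n-f_0$, so that $|g|\le2\mathcal B$ on $\mathcal M$. Expand the squares in $R_n(\hat f_n)\le R_n(f)+1/n$ and take expectations. This gives
$$\mathbb E\,\frac1n\sum_i\big(|\hat g(x_i)|^2-2\langle\epsilon_i,\hat g(x_i)\rangle\big)\le\inf_g\|g\|_{L^2(\nu)}^2+\frac1n.$$
Let $x_1',\dots,x_n'$ be an independent sample from $\nu$, and put
$$Z_i(g)=|g(x_i')|^2-2|g(x_i)|^2+4\langle\epsilon_i,g(x_i)\rangle.$$
Since $\mathbb E|\hat g(x_i')|^2=\mathbb E\|\hat g\|_{L^2(\nu)}^2$, we obtain
$$\mathbb E\|\hat g\|_{L^2(\nu)}^2\le2\inf_g\|g\|_{L^2(\nu)}^2+\frac2n+\frac1n\,\mathbb E\sup_g\sum_iZ_i(g). \tag{4}$$
The supremum is measurable because networks are continuous in their parameters.

Swap each pair $x_i,x_i'$ according to an independent fair coin. This does not change the joint law. Condition on the $2n$ points before swapping, and fix the representatives from Lemma 4. Replacing $g$ by its representative changes $Z_i(g)$ by at most $(12\mathcal B+4|\epsilon_i|)\delta$. As $\mathbb E|\epsilon_i|\le\sigma\sqrt c$, this accounts for the last term of the lemma.

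Fix a representative $g$. Put $\theta=1/(16(\sigma^2+\mathcal B^2))$, $a=|g(x_i)|^2$ and $a'=|g(x_i')|^2$. Averaging over the noise gives
$$\mathbb E_\epsilon\, e^{\theta Z_i(g)}=e^{\theta(a'-2a)+8\theta^2\sigma^2a}\le e^{\theta(a'-3a/2)}.$$
The coin exchanges $a$ and $a'$, so the average of the right side over the coin is
$$e^{-\theta(a+a')/4}\cosh\big(5\theta(a'-a)/4\big)\le1.$$
Here we used $\cosh t\le e^{t^2/2}$, $(a'-a)^2\le4\mathcal B^2(a+a')$ and $\theta\mathcal B^2\le1/16$.

The $Z_i(g)$ are conditionally independent, so $\mathbb E\,e^{\theta\sum_iZ_i(g)}\le1$. By Jensen's inequality, with $g$ ranging over the representatives,
$$\mathbb E\max_g\sum_iZ_i(g)\le\frac1\theta\log\sum_g\mathbb E\,e^{\theta\sum_iZ_i(g)}\le\frac{\log N}{\theta}.$$
Remove the conditioning and substitute into (4). ∎

### B.4 Choice of Scale

Let $\gamma=(\log^2n/n)^{1/(p+2\beta)}$, which lies in $(0,1)$. Take $h=h_0\gamma$ and the widths (3). Below, $C$ denotes constants of the kind allowed in Theorem 1.

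The depth is $L=2dr+6\le C\log n$. Each wide layer is adjacent only to layers of width at most $2q$. The total number of parameters, including those equal to zero, is therefore
$$\mathcal S=O\big(cq^2(J+dr)\big)\le C\gamma^{-p}.$$
Hence $\log N\le C\gamma^{-p}\log^2n$. Lemmas 3 and 5 now give
$$\mathbb E\|\hat f_n-f_0\|_{L^2(\nu)}^2\le C\Big(\gamma^{2\beta}+\frac{\gamma^{-p}\log^2n}{n}\Big)=2C\gamma^{2\beta}.$$
Finally, $q\le d+(d+1)^{\beta-1}$ and $1/h_0\le1/\tau+\Lambda d$, so all these constants grow at most polynomially in $c$ and $d$. This proves Theorem 1. ∎

## C The Activation as Printed in [1]

In transform coordinates, the activation $a\mapsto M\rho(a)$ has the form $v\mapsto E\rho(Gv)$, with $E=M^2$ and $G=M^{-1}$. We show that the rate in Theorem 1 holds for any invertible $E$ and $G$, on a bounded input domain $\mathcal X$. The constant changes by a factor depending on $c$.

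Nonzero terms in the two determinants give permutations $j$ and $\pi$ such that $G_{j(k),k}\ne0$ and $E_{\pi(k),j(k)}\ne0$ for all $k$. Suppose a bounded real quantity $t$ is available at frequency $k$. Give one tensor neuron the input
$$v=\frac{t}{G_{j(k),k}}\,e_k+G^{-1}b,$$
where $b_{j(k)}=0$ and the other entries of $b$ are sufficiently negative. Then $\rho(Gv)=\rho(t)e_{j(k)}$. The neuron therefore outputs a fixed nonzero multiple of $\rho(t)$ at frequency $\pi(k)$.

Multiplying the widths by $c$ thus simulates each hidden layer of a network from Lemma 3 on $\mathcal X$, with the frequencies permuted by $\pi$. Append identity layers, using $t=\rho(t)-\rho(-t)$, until the order of $\pi$ divides the number of hidden layers. The outputs then return to their original frequencies, and Lemma 3 holds for the enlarged architecture. Lemmas 4 and 5 are unchanged, since the ReLU inputs $Gv$ are fixed linear functions of $v$.
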